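\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}_{\le j_0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[Compressed sensing PAT with caustics]{The sample complexity of compressed sensing photoacoustic tomography in media with caustics}
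\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{35R30, 35S30, 94A20}

\begin{document}

\begin{abstract}
We study the recovery of a wavelet-sparse initial pressure from randomly chosen small detectors in three-dimensional photoacoustic tomography. The sound speed is known, smooth and non-trapping, and it may produce caustics. Suppose that every singularity reaches the acquisition surface at least once at a non-conjugate point. We prove that any fixed $s$-sparse signal can then be stably recovered, under independent noise, from a number of detectors proportional to $s$, up to logarithms of the resolution and of the accuracy. The condition always holds if the detectors are spread over three nested surfaces. If it fails at an interior point, order $s^{3/2}$ detectors are needed. Under the same condition, about $s^2$ detectors give stability for all $s$-sparse signals at once. For an open set of sound speeds the exponent $2$ cannot be lowered, and $\ell^1$-minimization fails on signals of bounded sparsity. The negative results concern sampling proportional to area, with the sparsity and the number of detectors below a small power of the resolution.
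\end{abstract}

\maketitle

\section{Introduction}

In photoacoustic tomography (PAT), a laser pulse creates a pressure distribution inside a body, and this distribution is computed from the sound that reaches sensors on the outside. The cost and the duration of a scan grow with the number of sensor positions. Compressed sensing (CS) has therefore been widely used to reduce this number \cite{arridge,haltmeier,acs}.

Felisi \cite{felisi} gave this practice a rigorous basis when the sound speed is constant: a signal made of $s$ wavelets is recovered by $\ell^1$-minimization from about $s$ random detectors. Tissue, however, refracts sound. With complete data this is harmless, since the inversion is stable for every smooth non-trapping speed \cite{su}. We ask whether the same is true with few detectors. The answer depends on conjugate points, and it differs according to whether one wants to recover a given sparse signal or all of them.

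\subsection{Mathematical model and caustics}
The pressure $u$ solves
\begin{equation}\label{eq:wave}
u_{tt}-c(x)^2\Delta u=0\quad\text{in }\bR^3\times(0,T),\qquad u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0.
\end{equation}
The complete data are $Uu_0=u|_{\Sigma\times(0,T)}$, where the surface $\Sigma$ surrounds the source. A detector records the average of $u$ over a small patch of $\Sigma$, as a function of time.

The result of \cite{felisi} rests on the fact that, for $c\equiv1$, the wave emitted by a wavelet $\phi_\lambda$ is nowhere loud on $\Sigma$:
\begin{equation}\label{eq:coh0}
\sup_{\lambda}\,\sup_{y\in\Sigma}\|U\phi_\lambda(y,\cdot)\|_{L^2(0,T)}<\infty .
\end{equation}
For variable $c$, the rays leaving a point may focus on $\Sigma$. At the simplest caustic, a fold, the norm in \eqref{eq:coh0} is of order $2^{j/6}$ for wavelets of scale $j$. Folds survive small changes of $c$, so \eqref{eq:coh0} fails on an open set of media.

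\subsection{Main contribution}
A singularity of $u_0$ at $x$ travels along a geodesic in both directions. Our \emph{visibility condition} (V) requires that, for each $x$ in the closed imaging region and each direction, at least one of the points where this geodesic meets $\Sigma$ is not conjugate to $x$. The other intersections may lie on caustics of any type.

Here is a simplified form of our results. We write $j_0$ for the finest wavelet scale, $m$ for the number of sampled detectors, and $\sigma_s(u_0)$ for the $L^2$ error of the best approximation of $u_0$ by $s$ wavelets of scale at most $j_0$.

\begin{theorem*}
Let $c$ be known, smooth and non-trapping. Let the detectors have bounded eccentricity and diameter $\lesssim2^{-j_0}$, and let them be sampled independently, with probability proportional to their area.
\begin{enumerate}
\item Assume \textup{(V)}. Fix $u_0$, a number of iterations $p$, and independent noise of level $\beta$. If $m\gtrsim ps(j_0+\log p)$, then with high probability a trimmed thresholding iteration returns $\widehat u$ with
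\[
\|u_0-\widehat u\|_{L^2}\le2^{-p}\|u_0\|_{L^2}+6\sigma_s(u_0)+C\beta .
\]
\item Condition \textup{(V)} holds for every such $c$ if $\Sigma$ consists of three nested strictly convex surfaces around the source and the heterogeneity. If \textup{(V)} fails at an interior point and $s\le2^{j_0/40}$, then every method needs $m\gtrsim s^{3/2}$.
\item Under \textup{(V)}, $m\gtrsim s^2j_0$ detectors give, with high probability, Lipschitz stability on the set of all $s$-sparse signals. Without conjugate points, $m\gtrsim sj_0\log^2s$ suffice.
\item There is an open set of speeds satisfying \textup{(V)} for which such uniform stability needs $m\gtrsim s^2$ when $s\le2^{j_0/80}$. For these speeds, $\ell^1$-minimization fails on a fixed signal of bounded sparsity as long as $m\le2^{j_0/40}$.
\end{enumerate}
\end{theorem*}

The linear sample complexity of the homogeneous case can thus be kept in every non-trapping medium, by changing the algorithm and staggering the detectors. Uniform recovery at that rate is in general impossible for any algorithm.

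\subsection{Comparison with the literature}
The closest result is \cite[Theorem 2.4]{felisi}, which builds on \cite{split1,split2}. It treats $c\equiv1$ with $m\gtrsim sj_0\log^3s$. We keep its dictionary, its detectors and its sampling law. For variable speed we rely on the microlocal analysis and the uniqueness theorem of Stefanov and Uhlmann \cite{su}. We are not aware of an earlier sample complexity bound for sparse recovery from local detectors with variable speed.

Caustics entered CS in the work of Burq, Dyatlov, Ward and Zworski \cite{bdwz} on eigenfunction expansions. There they cost a power of the dimension in a sufficient condition. Lecu\'e and Mendelson \cite{lecue} showed, for matrices with independent heavy-tailed entries, that spiky columns defeat basis pursuit, while a Vapnik--Chervonenkis argument still gives lower bounds on sparse vectors. We use both ideas. Dual systems appear in \cite{kueng,as}, where the system and its dual must both be incoherent; here only the dual is.

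Our algorithm is assembled from known parts: iterative hard thresholding \cite{iht}, trimmed means \cite{lugosi}, and fresh samples at each step \cite{gross}. Thresholding with robust gradient estimates is studied in \cite{liu}. Error bounds of the form in (1) are familiar from sparse Fourier transforms \cite{indyk}.

\subsection{Main elements in the analysis}
The proofs use three constructions.
\begin{itemize}
\item \emph{An incoherent dual system.} Each singularity is recorded several times, so $U$ has many left inverses. We build an approximate left inverse $G^*$ that uses only non-conjugate arrivals. Then $G$ satisfies \eqref{eq:coh0} even if $U$ does not.
\item \emph{Sparse beams.} As in Knapp's example, $s$ wavelets arranged in a plate radiate into a solid angle $1/s$. Such a beam is heard by only about $m/s$ detectors.
\item \emph{Synthesis at a fold.} A bounded number of wavelets with very small coefficients, placed at a point conjugate to a detector, can approximate a prescribed short pulse at that detector.
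\end{itemize}
The first gives the positive results. The other two show that the data of a beam can be imitated by about $m/s$ almost vanishing wavelets. This is the origin of the threshold $m\approx s^2$.

\subsection{Structure of the paper}
Sec.~\ref{sec:setting} describes the setting and states the results, and Sec.~\ref{sec:proofs} proves them. Two technical lemmas about folds are proved in Appendix~\ref{app}.

\section{Setting and main results}\label{sec:setting}

\subsection{Wavelet dictionary and sparsity}
Signals and data are real valued, and unlabelled norms are $L^2$ norms. Fix an orthonormal basis $(\phi_\lambda)$ of $L^2(\bR^3)$ made of compactly supported tensor product wavelets of class $C^2$. Wavelets of width $2^{-j}$ have scale $j(\lambda)=j$, and the scaling functions have scale $0$. As in \cite{felisi,meyer},
\begin{equation}\label{eq:LP}
\|v\|_{H^a}^2\asymp\sum_\lambda2^{2aj(\lambda)}|\langle v,\phi_\lambda\rangle|^2,\qquad0\le a<2.
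\end{equation}
We denote by $\Pi_j$ the orthogonal projection onto the span of the scaling functions of width $2^{-j}$.

The \emph{dictionary} consists of the $\phi_\lambda$ whose support meets the open unit ball $B_1$. Let $\cH\supset L^2(B_1)$ be its closed span and $K$ the closure of the union of its supports. For $j_0\ge1$, let $\cM$ be the span of its elements of scale at most $j_0$. Put $n=\dim\cM$, so that $\log n\asymp j_0$.

We write $\Phi v=(\langle v,\phi_\lambda\rangle)_\lambda$, and call $v$ \emph{$s$-sparse} if $v\in\cM$ and $\Phi v$ has at most $s$ nonzero entries. Throughout, $2\le s\le n$. We set
\[
\sigma_s(u_0)=\min\{\|u_0-v\|:\ v\text{ is $s$-sparse}\}.
\]
This quantity includes the part of $u_0$ at scales finer than $j_0$.

\subsection{PDE model and visibility}
Geodesics refer to the metric $c^{-2}\mathrm dx^2$ and have unit speed.

\begin{assumption}\label{ass}
The speed $c\in C^\infty(\bR^3)$ is positive. The acquisition surface is $\Sigma=\partial\Omega_1\cup\dots\cup\partial\Omega_L$, where $L\ge1$ and $\Omega_1\Subset\dots\Subset\Omega_L$ are bounded, smooth, strictly convex domains with $K\cup\supp(c-1)\subset\Omega_1$. Every geodesic starting in $\overline{\Omega_1}$ leaves $\overline{\Omega_L}$ before time $T$.
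\end{assumption}

We normalize the surface measure so that $|\Sigma|=1$, and put $X=\Sigma\times(0,T)$. The forward map is $Uu_0=u|_X$, with $u$ as in \eqref{eq:wave}.

The geodesic leaving $x\in\Omega_1$ in direction $\omega\in S^2$ is a straight line near and outside $\partial\Omega_1$. By convexity it meets each $\partial\Omega_l$ exactly once, and transversally. The point $Y_l(x,\omega)$ and the time $t_l(x,\omega)$ of this meeting are therefore smooth functions. We use the following terms.
\begin{itemize}
\item The triple $(x,\omega,l)$ is a \emph{crossing}, and $(Y_l(x,\omega),t_l(x,\omega))\in X$ is its \emph{event}.
\item The $2L$ triples $(x,\pm\omega,l)$ are the \emph{crossings of} $(x,\omega)$.
\item A crossing is \emph{conjugate} if the differential of $Y_l(x,\cdot)\colon S^2\to\partial\Omega_l$ is singular at $\omega$.
\end{itemize}
By transversality and the Gauss lemma, the last property says that $Y_l(x,\omega)$ is conjugate to $x$ along the geodesic. The visibility condition reads as follows.
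\begin{itemize}
\item[(V)] Every $(x,\omega)\in\overline{B_1}\times S^2$ has a non-conjugate crossing.
\end{itemize}

\begin{proposition}\label{prop:three}
Under Assumption~\ref{ass}, condition \textup{(V)} holds whenever $L\ge3$.
\end{proposition}

The three surfaces may be as close as we wish, although the constants below depend on them.

\subsection{Detectors and measurements}
Following \cite{felisi}, we partition $\Sigma$, up to null sets, into closed \emph{detectors} $E_1,\dots,E_N$ of positive measure such that
\begin{equation}\label{eq:det}
\diam E_i\le C_{\mathrm{ecc}}|E_i|^{1/2},\qquad\diam E_i\le\mu2^{-j_0},
\end{equation}
where $0<\mu\le1$. For $w\in L^2(X)$, let $M_iw=|E_i|^{-1}\int_{E_i}w(y,\cdot)\dd y\in L^2(0,T)$. Put $A_i=M_iU$. The indices $i_1,\dots,i_m$ are drawn independently from the law $\nu_i=|E_i|$, and the data are
\[
g_k=A_{i_k}u_0+\zeta_k\in L^2(0,T),\qquad k=1,\dots,m.
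\]
We speak of \emph{independent noise of level $\beta$} if
\begin{equation}\label{eq:noise}
\text{the pairs $(i_k,\zeta_k)$ are independent and }\ \bE\|\zeta_k\|^2\le\beta^2\ \text{ for all }k.
\end{equation}
The noise $\zeta_k$ may be deterministic, biased or heavy-tailed, and it may depend on $u_0$ and on $i_k$. It may not depend on the other sampled detectors.

\subsection{Main result}
The reconstruction uses a bounded operator $G\colon\cH\to L^2(X)$, constructed in Proposition~\ref{prop:dual}, whose adjoint is a filtered back-projection. It depends only on $c,\Sigma,T$ and the dictionary. Let $G_i\colon\cM\to L^2(0,T)$ be the restriction of $M_iG$. Let $H_s$ be the map on $\cM$ that keeps the $s$ largest wavelet coefficients.

Split the $m=pm_0$ indices $k$ into $p$ consecutive batches of size $m_0$, and fix an integer $q<m_0$. Start from $u^{(0)}=0$. For $r=1,\dots,p$, compute the residuals $z_k=g_k-A_{i_k}u^{(r-1)}$ in the $r$-th batch, \emph{discard the $q$ residuals of largest norm}, and set
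\begin{equation}\label{eq:alg}
u^{(r)}=H_s\Big(u^{(r-1)}+\frac1{m_0}\sum_{k\text{ kept}}G_{i_k}^*z_k\Big).
\end{equation}
Ties are broken by any fixed rule.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and \textup{(V)} hold. There are $\mu,C_0,C_1>0$, depending only on $c,\Sigma,T,C_{\mathrm{ecc}}$ and the wavelet basis, with the following property. Let the detectors satisfy \eqref{eq:det}, let $u_0\in\cH$, and let the noise satisfy \eqref{eq:noise}. Given $p\ge1$ and $\gamma\in(0,1)$, take
\[
q=\big\lceil\log\big((2n+1)p/\gamma\big)\big\rceil,\qquad m_0\ge C_0\,s\,q .
\]
Then, with probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
\|u_0-u^{(p)}\|\le2^{-p}\|u_0\|+6\sigma_s(u_0)+C_1\beta .
\end{equation}
\end{theorem}

\begin{remark}
For $c\equiv1$, the estimate of \cite{felisi} has no term $2^{-p}\|u_0\|$, and so it gives exact recovery. On the other hand, it measures the sparsity defect in $\ell^1$, and it multiplies the truncation error by a factor of order at least $2^{j_0}$. In \eqref{eq:main} both errors are measured in $L^2$, with an absolute constant.
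\end{remark}

\begin{example}[Vascular imaging]
Let $u_0$ be supported within distance $\delta$ of a fixed smooth curve in $B_1$, with $\|u_0\|_{H^1}\lesssim\delta^{-1}\|u_0\|$. Choose $2^{-j_0}\asymp\varepsilon\delta$. Then $\sigma_s(u_0)\lesssim\varepsilon\|u_0\|$ for some $s\asymp\varepsilon^{-3}\delta^{-1}$. In the absence of noise, $O_\varepsilon(\delta^{-1}\log\delta^{-1})$ of the $N\gtrsim\delta^{-2}$ detectors therefore give relative error $O(\varepsilon)$, uniformly in $\delta$. The factor $2^{j_0}$ prevented this conclusion in \cite[Sec.~2.4]{felisi}.
\end{example}

The next result shows that the linear dependence on $s$ is optimal at high resolution. It also shows that (V) is necessary for it, except possibly at points of $\partial B_1$.

\begin{theorem}\label{thm:nec}
Suppose that Assumption~\ref{ass} and \eqref{eq:det} hold. Put $\varkappa=3/2$ if some $(x_0,\omega_0)\in B_1\times S^2$ has only conjugate crossings, and $\varkappa=1$ otherwise. For each $\varepsilon\in(0,1/2)$ there are $s_\varepsilon,c_\varepsilon>0$, independent of $j_0$ and of the partition, such that the following holds.

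If $s_\varepsilon\le s\le2^{j_0/40}$ and $m\le c_\varepsilon s^{\varkappa}$, there is an $s$-sparse $f\in L^2(B_1)$ with $\|f\|=1$ and this property: for every reconstruction method, there are $u_0\in\{0,f\}$ and independent noise of level $\varepsilon$ for which the error is at least $1/2$ with probability at least $(1-\varepsilon)/2$.
\end{theorem}

\subsection{Uniform recovery and \texorpdfstring{$\ell^1$}{l1}-minimization}
A scanner is built once and then used for many signals. To study this situation, define
\[
\|v\|_m^2=\frac1m\sum_{k=1}^m\|A_{i_k}v\|^2,\qquad\alpha_s=\inf\{\|v\|_m:\ v\text{ is $s$-sparse},\ \|v\|=1\}.
\]
Suppose that the noise is arbitrary, with $\frac1m\sum_k\|\zeta_k\|^2\le\beta^2$. Least squares over $s$-sparse signals recovers each of them with error at most $2\beta/\alpha_{2s}$. No method can guarantee less than $\beta/\alpha_{2s}$, as one sees by taking data halfway between those of two sparse signals. Uniform stability is thus equivalent to a lower bound on $\alpha_{2s}$.

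Let $X_{\mathrm{foc}}\subset X$ be the compact set of events of conjugate crossings with $x\in\overline{B_1}$. The following condition implies (V), and it holds if there are no such crossings.
\begin{itemize}
\item[(V$_+$)] Every $(x,\omega)\in\overline{B_1}\times S^2$ has a crossing whose event is not in $X_{\mathrm{foc}}$.
\end{itemize}

\begin{theorem}\label{thm:unif}
Suppose that Assumption~\ref{ass} and \textup{(V)} hold. There are $\mu,C_0,\alpha>0$, with the same dependence as in Theorem~\ref{thm:main}, such that, under \eqref{eq:det}, we have $\alpha_s\ge\alpha$ with probability at least $1-\gamma$ in each of these cases:
\begin{enumerate}
\item[(a)] $m\ge C_0s\,(sj_0+\log(1/\gamma))$;
\item[(b)] \textup{(V$_+$)} holds and $m\ge C_0s\,(j_0\log^2s+\log(1/\gamma))$.
\end{enumerate}
\end{theorem}

Case (a) is sharp when (V$_+$) fails in a nondegenerate way. A crossing $(x,\omega,l)$ is a \emph{fold} if the differential of $Y_l(x,\cdot)$ has rank one at $\omega$ and the Jacobian determinant has nonzero derivative along its kernel. The fold is \emph{simple} if no other conjugate crossing $(x,\omega',l)$ ends at the same point of $\Sigma$. A \emph{fold event} is the event of a simple fold with $x\in B_1$.
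\begin{itemize}
\item[(F)] For some $(x_0,\omega_0)\in B_1\times S^2$, the events of all its crossings are fold events.
\end{itemize}
The crossings of $(x_0,\omega_0)$ need not be conjugate themselves. They only have to arrive where and when a caustic from some source point arrives.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass}, \eqref{eq:det} and \textup{(F)} hold. For each $\varepsilon\in(0,1/2)$ there are an integer $s_\varepsilon$ and $c_\varepsilon>0$, independent of $j_0$ and of the partition, with the following properties.
\begin{enumerate}
\item[(a)] If $s_\varepsilon\le s\le2^{j_0/80}$ and $m\le c_\varepsilon s^2$, then $\alpha_{2s}\le2\varepsilon$ with probability at least $1-\varepsilon$.
\item[(b)] If $2^{j_0/40}\ge s_\varepsilon$, there is an $s_\varepsilon$-sparse $f\in L^2(B_1)$ with $\|f\|=1$ such that, for each $m\le2^{j_0/40}$, with probability at least $1-\varepsilon$ every solution $\widehat u$ of
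\begin{equation}\label{eq:l1}
\min_{v\in\cM}\|\Phi v\|_{\ell^1}\quad\text{subject to}\quad\|v-f\|_m\le\varepsilon
\end{equation}
satisfies $\|f-\widehat u\|\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

Problem \eqref{eq:l1} is the program of \cite[Theorem 2.4]{felisi} for exact data and tolerance $\varepsilon$. For $c\equiv1$ its error is $O(\varepsilon)$ once $m\gtrsim_\varepsilon j_0$. That theorem therefore does not extend to media satisfying (F). Such media exist.

\begin{proposition}\label{prop:ex}
For every $L\ge1$ there are concentric balls $\Omega_1\Subset\dots\Subset\Omega_L$, a time $T$ and a speed $c$ satisfying Assumption~\ref{ass} and \textup{(F)}. Both conditions persist under $C^\infty$-small perturbations of $c$ supported in a fixed compact subset of $\Omega_1$. For $L=1$, the speed can be chosen so that some $(0,\omega_0)$ has only conjugate crossings.
\end{proposition}

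For $L=3$, Theorems~\ref{thm:main}, \ref{thm:unif}(a) and \ref{thm:lower} all apply to this open set of speeds. We do not determine the uniform sample complexity when neither (V$_+$) nor (F) holds. The exponents $1/40$ and $1/80$ have not been optimized.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:three}}
Fix $(x,\omega)$ and two independent normal Jacobi fields that vanish at $x$. Their determinant $J(t)$ in a parallel frame vanishes, for $t>0$, exactly at the conjugate points. For $t\ge t_1(x,\omega)$ the metric is flat, so the fields are affine in $t$ and $J$ is a polynomial of degree at most two. Conjugate points along a geodesic are isolated, so this polynomial is not zero. Hence it cannot vanish at all three times $t_1<t_2<t_3$. \qed

\subsection{Structure of the forward map}\label{sec:fio}
By \cite[Proposition 3]{su}, applied to each $\Omega_l$, the map $U$ is an elliptic Fourier integral operator of order zero from $\Omega_1$ to $X$. Its canonical relation $\mathcal C$ is locally a graph. It is parametrized by a crossing $(x,\omega,l)$ and a frequency $\tau\ne0$, and it relates
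\[
\big(x,-\tau\omega/c(x)\big)\quad\text{to}\quad\big(Y_l,t_l;\,-\tau\omega_l^{\mathrm{tan}},\tau\big),
\]
where $\omega_l^{\mathrm{tan}}$ is the tangential part of the velocity at the crossing. The $2L$ points of $\mathcal C$ over $(x,\xi)$ belong to the crossings of $(x,\xi/|\xi|)$. The projection $\mathcal C\to T^*X$ is injective, because a covector determines the outgoing ray and its length.

We multiply the kernel of $U$ by a function in $C_c^\infty(\Omega_1)$ equal to $1$ near $K$. This does not change $U$ on $\cH$. Let $\cI$ be the class of sums of a classical Fourier integral operator of order zero associated with $\mathcal C$, with compactly supported kernel, and an operator with kernel in $C_c^\infty(\Sigma\times[0,T]\times\Omega_1)$. Then $U\in\cI$. We say that $W\in\cI$ is \emph{carried by} a set of crossings if the wave front set of its kernel lies over that set.

We use three standard facts; see \cite[Secs.~25.1--25.3]{hormander}, and \cite[Secs.~19--20]{agv} for the generating family in (P3).
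\begin{itemize}
\item[(P1)] Each $W\in\cI$ is bounded from $H^a$ to $H^a(X)$ for $a\ge0$. For $W,W'\in\cI$, the product $W'^*W$ is a pseudodifferential operator of order zero. Its principal symbol at $(x,\xi)$ is the sum, over the $2L$ points of $\mathcal C$ above $(x,\xi)$, of the symbol of $W$ times the conjugate symbol of $W'$.
\item[(P2)] If $W$ is carried by a small neighbourhood of a non-conjugate crossing, its kernel is, up to a smooth function,
\[
\int e^{i\tau(t-\rho(x,y))}a(x,y,\tau)\dd\tau .
\]
Here $a$ is a classical symbol of order $1$, compactly supported in $(x,y)$. At $y=Y_l(x,\omega)$ we have $\rho=t_l(x,\omega)$ and $\nabla_x\rho=-\omega/c(x)$.
\item[(P3)] Near a crossing where the differential of $Y_l(x,\cdot)$ has rank one, the corresponding form is
\[
\iint e^{i\tau(t-\rho(x,y,\theta))}a(x,y,\theta,\tau)\dd\theta\dd\tau,\qquad\theta\in\bR .
\]
Here $a$ is classical of order $3/2$ and compactly supported in $(x,y,\theta)$. The manifold $\{\rho_\theta=0\}$ is identified with the nearby crossings through $y=Y_l$, $\rho=t_l$, $\nabla_x\rho=-\omega/c(x)$. The leading terms $a_\pm|\tau|^{3/2}$, for $\tau\to\pm\infty$, are nonzero at the points where $W$ is elliptic.
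\end{itemize}

We abbreviate $w(y,\cdot)\in L^2(0,T)$ to $w(y)$. By (P1) and the Sobolev embedding on the two-dimensional manifold $\Sigma$,
\begin{equation}\label{eq:holder}
\|Uv(y)\|\lesssim\|v\|_{H^{3/2}},\qquad\|Uv(y)-Uv(y')\|\lesssim|y-y'|^{1/2}\|v\|_{H^{3/2}}.
\end{equation}
For $0<h\le1$ we write $F_{h,z}(x)=h^{-3/2}F((x-z)/h)$.

\begin{lemma}\label{lem:coh}
Let $W\in\cI$ be carried by non-conjugate crossings, and let $F\in C_c^2(B_R)$. Then $\|WF_{h,z}(y)\|\le C_{W,R}\|F\|_{C^2}$ for all $y,z$ and $0<h\le1$. In particular, $\sup_{\lambda,y}\|W\phi_\lambda(y)\|<\infty$.
\end{lemma}

\begin{proof}
The claim is clear for smooth kernels. By a partition of unity, we may therefore assume that the kernel has the form (P2). Then
\[
WF_{h,z}(y,t)=\int e^{i\tau t}I(\tau)\dd\tau,\qquad I(\tau)=\int e^{-i\tau\rho(x,y)}a(x,y,\tau)F_{h,z}(x)\dd x.
\]
We estimate $I$ directly if $h|\tau|\le1$. Otherwise we integrate by parts twice, using $\nabla_x\rho\neq0$. This gives $|I(\tau)|\lesssim h^{3/2}(1+|\tau|)(1+h|\tau|)^{-2}\|F\|_{C^2}$. Since $h^3\int(1+|\tau|)^2(1+h|\tau|)^{-4}\dd\tau\lesssim1$, Plancherel's theorem concludes the proof.
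\end{proof}

\subsection{An incoherent dual system}

\begin{proposition}\label{prop:dual}
Under Assumption~\ref{ass} and \textup{(V)}, there is a bounded operator $G\colon\cH\to L^2(X)$ such that
\[
\|G^*U-I\|_{\cH\to\cH}\le\tfrac1{32},\qquad\sup_{\lambda,y}\|G\phi_\lambda(y)\|<\infty,\qquad\|Gv\|_{H^{1/2}(X)}\lesssim\|v\|_{H^{1/2}}.
\]
\end{proposition}

\begin{proof}
By (V) and compactness, there is a smooth function $\chi_{\mathcal C}\ge0$, compactly supported in the non-conjugate crossings, which is positive at some crossing of each $(x,\omega)$ with $x$ near $\overline{B_1}$. Take $W_0\in\cI$ carried by $\supp\chi_{\mathcal C}$, with principal symbol equal to $\chi_{\mathcal C}$ times that of $U$. By (P1), $W_0^*U$ is elliptic near $\overline{B_1}$.

Hence there are a cutoff $\chi_0$, equal to $1$ near $\overline{B_1}$, and a compactly supported pseudodifferential operator $Q$ of order zero such that $QW_0^*U-\chi_0$ is smoothing. Let $W_1$ be the operator whose kernel is the real part of that of $W_0Q^*$. Conjugation only changes the sign of $\tau$, so $W_1\in\cI$ is carried by $\supp\chi_{\mathcal C}$. Since $U$ is real, $W_1^*U-\chi_0$ is smoothing. Moreover, $\chi_0\phi_\lambda=\phi_\lambda$ for all but finitely many elements of the dictionary. It follows that
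\[
\mathcal R=P_{\cH}W_1^*U-I
\]
is compact on $\cH$, where $P_\cH$ is the orthogonal projection onto $\cH$.

Next, $U$ is injective on $\cH$. Indeed, if $Uf=0$, then $f$ is smooth because $U^*U$ is elliptic near $K$. We then use \cite[Theorem 2]{su}: if $c=1$ outside a strictly convex domain, a source in $H^1_0$ is determined by its boundary data up to time $T$, provided each point of its support is at distance less than $T$ from the boundary. Applied to $\Omega_1$, this gives $f=0$.

Consequently $P_\cH U^*$ maps dense subspaces of $L^2(X)$ onto dense subspaces of $\cH$. We can thus approximate $\mathcal R$ within $1/32$ in norm by a finite sum $\sum_a\langle U\,\cdot\,,w_a\rangle v_a$. Here $v_a\in\cH$ and $w_a(y,t)=w_a'(y)w_a''(t)$, with $w_a'\in C^\infty(\Sigma)$ and $w_a''\in C_c^\infty(0,T)$. Define
\begin{equation}\label{eq:G}
G=W_1-W_2,\qquad W_2v=\sum_a\langle v,v_a\rangle w_a .
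\end{equation}
The first property holds by construction. The other two follow from Lemma~\ref{lem:coh} and (P1) for $W_1$, and they are obvious for $W_2$.
\end{proof}

We pass to detectors by the balancing argument of \cite{felisi}. Expectations in the next lemma are over $i\sim\nu$.

\begin{lemma}\label{lem:abs}
If $\mu$ is small enough, there is $B\ge1$, independent of $j_0$, such that for all $f\in\cH$ and $v\in\cM$
\begin{gather}
\bE\|A_if\|^2\le B^2\|f\|^2,\qquad\bE\|G_iv\|^2\le B^2\|v\|^2,\qquad\max_{i,\lambda}\|G_i\phi_\lambda\|\le B,\label{eq:H1}\\
\big|\bE\langle A_if,G_iv\rangle-\langle f,v\rangle\big|\le\tfrac1{16}\|f\|\|v\|.\label{eq:H2}
\end{gather}
\end{lemma}

\begin{proof}
Jensen's inequality and Proposition~\ref{prop:dual} give \eqref{eq:H1}. Let $P_E$ be the orthogonal projection of $L^2(X)$ given by $P_Ew=\sum_i\one_{E_i}M_iw$. Again by Jensen's inequality,
\[
\int_{E_i}\|w(y)-M_iw\|^2\dd y\le\frac{(\diam E_i)^3}{|E_i|}\iint_{E_i\times E_i}\frac{\|w(y)-w(y')\|^2}{|y-y'|^3}\dd y\dd y' .
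\]
Sum over $i$ with $w=Gv$, and use \eqref{eq:det} and \eqref{eq:LP}. We obtain
\[
\|(I-P_E)Gv\|^2\lesssim\mu2^{-j_0}\|v\|_{H^{1/2}}^2\lesssim\mu\|v\|^2 .
\]
Since $\bE\langle A_if,G_iv\rangle=\langle Uf,P_EGv\rangle$, the left side of \eqref{eq:H2} is at most $(\frac1{32}+C\sqrt\mu)\|f\|\|v\|$.
\end{proof}

\subsection{Proof of the main result}
Fix $r$ and condition on the first $r-1$ batches. Put $f=u_0-u^{(r-1)}$ and $\Delta=B\|f\|+\beta$. By \eqref{eq:noise} and \eqref{eq:H1}, the residuals $z_k=A_{i_k}f+\zeta_k$ of the $r$-th batch are independent and satisfy $\bE\|z_k\|^2\le\Delta^2$. We may assume $\Delta>0$, since otherwise $u^{(r)}=u_0$.

Let $P$ be the orthogonal projection onto $\cM$, and let $\bar f=m_0^{-1}\sum_k\bE\,G_{i_k}^*z_k$, where the sum runs over the whole batch. Testing against unit vectors of $\cM$ and using Lemma~\ref{lem:abs}, we get
\begin{equation}\label{eq:mean}
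\|\bar f-Pf\|\le\tfrac1{16}\|f\|+B\beta .
\end{equation}
We claim that, with probability at least $1-(2n+1)e^{-q}$,
\begin{equation}\label{eq:sup}
\Big\|\Phi\Big(\frac1{m_0}\sum_{k\text{ kept}}G_{i_k}^*z_k-\bar f\Big)\Big\|_{\ell^\infty}\le CB\Delta\sqrt{q/m_0}.
\end{equation}

Set $a=3\Delta\sqrt{m_0/q}$. The expected number of $k$ with $\|z_k\|>a$ is at most $q/9$. By Chernoff's bound, this number is less than $q$, except with probability $(e/9)^q\le e^{-q}$. In that case all these residuals are discarded. For a fixed $\lambda$, put $\xi_k=\langle z_k,G_{i_k}\phi_\lambda\rangle$ and $\tilde\xi_k=\xi_k\one_{\|z_k\|\le a}$. The $\lambda$-th coefficient in \eqref{eq:sup} then equals
\[
\frac1{m_0}\sum_k(\tilde\xi_k-\bE\tilde\xi_k)+\frac1{m_0}\sum_k\bE(\tilde\xi_k-\xi_k)-\frac1{m_0}\sum_{k\text{ discarded}}\tilde\xi_k .
\]
We have $|\tilde\xi_k|\le aB$ and $\bE\tilde\xi_k^2\le B^2\Delta^2$. By Bernstein's inequality, the first term is $O(B\Delta\sqrt{q/m_0}+aBq/m_0)$, except with probability $2e^{-q}$. The second term is bounded by $B\Delta^2/a$, and the third by $aBq/m_0$. All these bounds are $O(B\Delta\sqrt{q/m_0})$. A union bound over the $n$ values of $\lambda$ proves the claim.

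Let $w$ be the argument of $H_s$ in \eqref{eq:alg}, and note that $u^{(r-1)}+Pf=Pu_0$. Let $u_*$ be a best $s$-sparse approximation of $u_0$. Let $P_S$ be the projection onto the at most $2s$ wavelets that occur in $u_*$ or in $u^{(r)}$. If $C_0$ is large, \eqref{eq:mean} and \eqref{eq:sup} give
\[
\|P_S(w-u_0)\|\le\tfrac1{16}\|f\|+B\beta+CB\Delta\sqrt{2sq/m_0}\le\tfrac14\|f\|+2B\beta .
\]
Since $u^{(r)}$ is a best $s$-sparse approximation of $w$, we have $\|P_S(w-u^{(r)})\|\le\|P_S(w-u_*)\|$. Hence
\[
\|u^{(r)}-u_*\|\le2\|P_S(w-u_*)\|\le2\|P_S(w-u_0)\|+2\sigma_s(u_0),
\]
and therefore
\[
\|u_0-u^{(r)}\|\le\tfrac12\|u_0-u^{(r-1)}\|+3\sigma_s(u_0)+4B\beta .
\]
By the choice of $q$, this holds for all $r\le p$ with probability at least $1-\gamma$. Iterating gives \eqref{eq:main} with $C_1=8B$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}
Let $\widehat\nu$ be the empirical law of $i_1,\dots,i_m$. In this proof $v$ ranges over $s$-sparse signals of norm one.

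\emph{Case (a).} By \eqref{eq:H1}, $\|G_iv\|\le B\sqrt s$. For $a>0$, Lemma~\ref{lem:abs} and the inequality $x\le\min(x,a)+x^2/a$ yield
\[
\tfrac{15}{16}\le\bE\,\|A_iv\|\|G_iv\|\le B\big(\bE\min(\|A_iv\|^2,a^2)\big)^{1/2}+B^3\sqrt s/a .
\]
With $a=4B^3\sqrt s$, this gives $\bE\min(\|A_iv\|^2,a^2)\ge1/(4B^2)$.

Consider the sets $D_{v,r}=\{i:\|A_iv\|^2>r\}$, $r\in\bR$. Once the $s$ wavelets of $v$ are fixed, membership of $i$ is decided by the sign of a quadratic polynomial in $s+1$ variables. By Warren's bound, $M\ge k$ polynomials of degree at most $2$ in $k$ variables have at most $(16eM/k)^k$ sign patterns \cite[Corollary 2.1]{goldberg}. So our sets cut out at most $\mathcal N=n^s(Cm)^{s+1}$ subsets of any $2m$ indices.

Put $\eta=\log(4\mathcal N/\gamma)/m$. The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl} states that, with probability at least $1-\gamma$, all these sets satisfy $\nu(D)-\widehat\nu(D)\le2\sqrt{\eta\,\nu(D)}$. In particular $\widehat\nu(D)\ge\frac12\nu(D)-2\eta$. Integrating over $0<r<a^2$, we find
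\[
\|v\|_m^2\ge\frac1{8B^2}-32B^6s\,\eta .
\]
Since $\log s\le\log n\lesssim j_0$, the last term is at most $1/(16B^2)$ when $C_0$ is large.

\emph{Case (b).} We first extract an incoherent part of the data. By (V$_+$), in the proof of Proposition~\ref{prop:dual} we may choose $\chi_{\mathcal C}$ so that the events of its support avoid $X_{\mathrm{foc}}$. After changing $W_1$ by a smooth kernel, all functions $W_1v$ are supported in a compact set $X_1\subset X\setminus X_{\mathrm{foc}}$. We then choose $W_2$ and $G$ as in \eqref{eq:G}.

Take $\chi\in C_c^\infty(X\setminus X_{\mathrm{foc}})$ equal to $1$ near $X_1$. Let $J_i$ be the set of times $t$ such that $E_i\times\{t\}$ meets $X_1$. For small $\mu$ we have $\chi=1$ on $E_i\times J_i$. Let $P_T$ be the orthogonal projection of $L^2(0,T)$ onto the span of the $w_a''$, and put
\[
\tilde A_iv=(\one_{J_i}A_iv,\ P_TA_iv).
\]
Clearly $\|\tilde A_iv\|^2\le2\|A_iv\|^2$. Also,
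\[
\tfrac{15}{16}\le\bE\langle\one_{J_i}A_iv,M_iW_1v\rangle-\bE\langle P_TA_iv,M_iW_2v\rangle\lesssim(\bE\|\tilde A_iv\|^2)^{1/2},
\]
so $\bE\|\tilde A_iv\|^2\ge c_0>0$.

Finally, $\|\tilde A_i\phi_\lambda\|\le\tilde B$ for some constant $\tilde B$. Indeed, $P_TU$ has a smooth kernel, because $\tau\ne0$ on $\mathcal C$. Moreover $\one_{J_i}A_i=\one_{J_i}M_i\chi U$. If the cutoff $\chi_1$ equals $1$ near $\overline{B_1}$ and is supported close enough to it, then $\chi U\chi_1$ is carried by non-conjugate crossings, and Lemma~\ref{lem:coh} applies. The finitely many wavelets with $\chi_1\phi_\lambda\ne\phi_\lambda$ are covered by \eqref{eq:holder}.

It remains to sample a bounded system. We use Maurey's method level by level, in the spirit of \cite{haviv}. Put $Z_v(i)=\|\tilde A_iv\|\le\tilde B\sqrt s$. Let $a$ range over the $O(\log s)$ numbers $2^{r-1}\sqrt{c_0}$, $r=0,1,\dots$, that are below $\tilde B\sqrt s$. Then
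\begin{equation}\label{eq:levels}
\sum_aa^2\nu(Z_v>a)\ge c_0/8,\qquad\sum_aa^2\le2\tilde B^2s .
\end{equation}
The signal $v$ is the mean of a random element of $\{0\}\cup\{\pm\sqrt s\phi_\lambda\}_\lambda$. Fix a small $c_1>0$, and let $v'$ be the average of $N_a=\lceil Csa^{-2}\log s\rceil$ independent copies. If $C=C(c_1)$ is large, Hoeffding's inequality in Hilbert space shows that, for each $i$, we have $\|\tilde A_i(v-v')\|>a/4$ with probability at most $c_1/(2s)$. Hence, for some realization of $v'$, the set of such $i$ has $(\nu+\widehat\nu)$-measure at most $c_1/s$.

There are at most $(2n+1)^{N_a}$ possible $v'$. By Chernoff's bound, with probability at least $1-\gamma$, all $a$ and all these $v'$ satisfy
\[
\widehat\nu(Z_{v'}>\tfrac34a)\ge\tfrac12\nu(Z_{v'}>\tfrac34a)-\eta_a,\qquad\eta_a=\frac{C(N_aj_0+\log(s/\gamma))}m .
\]
On this event, $\widehat\nu(Z_v>a/2)\ge\frac12\nu(Z_v>a)-2c_1/s-\eta_a$ for all $v$ and $a$. Multiply by $a^2$, sum, and use \eqref{eq:levels}:
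\[
6\int Z_v^2\dd\widehat\nu\ge\frac{c_0}{16}-4c_1\tilde B^2-\frac{Cs(j_0\log^2s+\log(1/\gamma))}m .
\]
The right side is at least $c_0/32$ if we choose first $c_1$ small and then $C_0$ large. \qed

\subsection{Sparse beams and the proof of Theorem~\ref{thm:nec}}\label{sec:beam}
From now on $j=\lfloor j_0/4\rfloor$ and $h=2^{-j}$, so that
\begin{equation}\label{eq:scales}
\diam E_i\le h^4,\qquad2^{j_0/40}\le2h^{-1/10}.
\end{equation}
Fix $(x_0,\omega_0)\in B_1\times S^2$. Use orthonormal coordinates $x=(x',x_3)$ whose third axis is $\omega_0$; they need not be aligned with the wavelet grid. Fix a real $F^1\in C_c^\infty(\bR^3)$ such that $F^0=\partial_3^2F^1$ has norm one. For small $\delta$ with $h\le\delta^5$, the \emph{beam} is the unit vector
\[
b(x)=\delta h^{-3/2}F^0\big(\delta(x-x_0)'/h,\ (x-x_0)_3/h\big).
\]

\begin{lemma}\label{lem:beam}
\begin{enumerate}
\item[(i)] Let $k\in\{1,2\}$ and $W\in\cI$. Suppose that, for $x=x_0$, the principal symbol of $W$ vanishes to order $k$ in $\omega$ at all crossings of $(x_0,\omega_0)$. Then $\|Wb\|\le C_W\delta^k$.
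\item[(ii)] For each $\eta>0$ there is $C_\eta\ge1$ such that, for small $\delta$, some unit vector $f\in L^2(B_1)$ with $\|f-b\|\le\eta$ is a combination of at most $C_\eta\delta^{-2}$ dictionary elements of scale at most $j+C_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (P1), the principal symbol $\mathfrak a$ of $W^*W$ satisfies $|\mathfrak a(x_0,\xi)|\lesssim(|\xi'|/|\xi_3|)^{2k}$. Rescaling the frequency variable gives
\[
|\langle\mathfrak a(x_0,D)b,b\rangle|\lesssim\delta^{2k}\int|\xi'|^{2k}|\xi_3|^{4-2k}|\widehat{F^1}(\xi)|^2\dd\xi\lesssim\delta^{2k}.
\]
Near $x_0$ we can write $W^*W-\mathfrak a(x_0,D)=\sum_i(x-x_0)_iQ_i+Q'$, with $Q_i$ of order $0$ and $Q'$ of order $-1$. These terms contribute $O(\||x-x_0|b\|+\|b\|_{H^{-1}})=O(h/\delta)=O(\delta^4)$ to $\|Wb\|^2$.

(ii) By \eqref{eq:LP}, $\|(I-\Pi_{j+i})b\|\lesssim2^{-j-i}\|b\|_{H^1}\lesssim2^{-i}$. The beam is supported in a slab of thickness $O(h)$. A normalized scaling function of width $2^ih$ has squared norm $O(2^{-i})$ on this slab. The Cauchy--Schwarz inequality and bounded overlap then give $\|\Pi_{j-i}b\|^2\lesssim2^{-i}$. Fix $i=i(\eta)$ large, and let $f$ be the normalization of $(\Pi_{j+i}-\Pi_{j-i})b$. Only $O_i(\delta^{-2})$ wavelets of these scales meet $\supp b$, and they are supported in $B_1$ when $\delta$ is small.
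\end{proof}

Number the crossings of $(x_0,\omega_0)$ by $a=1,\dots,2L$, and let $(y^a,t^a)$ be their events. A microlocal partition of unity gives $U=U_0+\sum_aU_a$ in $\cI$, where $U_a$ is carried by a small neighbourhood of the $a$-th crossing and $U_0$ is carried away from all $2L$ crossings. Apply Lemma~\ref{lem:beam}(i) to $U_0$, and to $U_a$ multiplied by the components of $y-y^a$. This gives
\begin{equation}\label{eq:spot}
\|U_0b\|+\sum_a\big\||y-y^a|\,U_ab\big\|\lesssim\delta .
\end{equation}

In the two proofs below, we first fix a small $\eta$ depending on $\varepsilon$. We then set $\delta=(C_\eta/s)^{1/2}$ and take $f$ from Lemma~\ref{lem:beam}(ii). If $s_\varepsilon\le s\le2^{j_0/40}$ with $s_\varepsilon$ large, then $\delta$ and $h$ are as small as we wish in terms of $\eta$, and $h\le\delta^5$ by \eqref{eq:scales}. In particular, $f$ is $s$-sparse. Implicit constants do not depend on $\eta$ unless this is indicated.

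\begin{proof}[Proof of Theorem~\ref{thm:nec}]
If $\varkappa=1$, take any $(x_0,\omega_0)$ and put $\ell_a=0$. If $\varkappa=3/2$, take $(x_0,\omega_0)$ with only conjugate crossings. In this case, choose $\ell_a\in C^\infty(\Sigma)$ vanishing at $y^a$, whose differential there is nonzero and annihilates the range of $\mathrm d_\omega Y_l$ at the $a$-th crossing. Then $\ell_a\circ Y_l(x_0,\cdot)$ vanishes to second order at that crossing. In both cases, Lemma~\ref{lem:beam}(i) gives $\|\ell_aU_ab\|\lesssim\delta^2$.

Let $Z$ be the union of the detectors that meet one of the sets
\[
\{y\in\Sigma:\ |y-y^a|\le\delta/\eta,\ |\ell_a(y)|\le\delta^2/\eta\}.
\]
By \eqref{eq:scales}, $|Z|\lesssim_\eta\delta^{2\varkappa}\lesssim_\eta s^{-\varkappa}$. By \eqref{eq:spot} and Chebyshev's inequality, $Ub$ has norm $O(\eta)$ on $(\Sigma\setminus Z)\times(0,T)$, and hence so does $Uf$. For small $\eta$, it follows that
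\[
\zeta_k=-\one_{E_{i_k}\not\subset Z}\,A_{i_k}f
\]
is independent noise of level $\varepsilon$.

If $c_\varepsilon$ is small, then with probability at least $1-\varepsilon$ no sampled detector lies in $Z$. On this event, $f$ with the noise $\zeta_k$ and $0$ with no noise produce the same data. Any output is at distance at least $1/2$ from one of these two signals, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The following two lemmas are proved in Appendix~\ref{app}. For $\Psi\in L^2(\bR)$, we write $\Psi^{h,t}=h^{-1/2}\Psi((\cdot-t)/h)$.

\begin{lemma}\label{lem:open}
The property that $(y,t)\in\partial\Omega_l\times(0,T)$ is a fold event persists under small perturbations of $(y,t)$ and $C^\infty$-small perturbations of $c$ and $\Omega_l$.
\end{lemma}

\begin{lemma}[Synthesis at a fold]\label{lem:synth}
Let $(y_*,t_*)$ be a fold event, let $\cP\subset L^2(\bR)$ be a precompact set of real functions, and let $\eta'>0$. There are a neighbourhood $V$ of $(y_*,t_*)$ and a constant $C$ with the following property. For all $j\ge C$, $(y,t)\in V$ and $\Psi\in\cP$, some combination $v$ of at most $C$ dictionary elements of scale at most $j+C$ satisfies
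\[
\|v\|\le Ch^{1/6},\qquad\|Uv(y)-\Psi^{h,t}\|_{L^2(0,T)}\le\eta',\qquad\text{where }h=2^{-j}.
\]
It can be chosen as a measurable function of $(y,t,\Psi)$.
\end{lemma}

Both parts of the theorem follow from the next statement.

\begin{proposition}\label{prop:ghost}
Under the hypotheses of Theorem~\ref{thm:lower}, for each $\varepsilon\in(0,1/2)$ there are $s_\varepsilon,C_\varepsilon\ge1$ such that the following holds. If $s_\varepsilon\le s\le2^{j_0/40}$, there is an $s$-sparse unit vector $f\in L^2(B_1)$ such that, for each $m\le2^{j_0/40}$, with probability at least $1-\varepsilon$ some $v\in\cM$ satisfies
\[
|\supp\Phi v|\le C_\varepsilon m/s,\qquad\|\Phi v\|_{\ell^1}\le\varepsilon,\qquad\|f-v\|_m\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Take $(x_0,\omega_0)$ as in (F). Sliding it slightly along its geodesic keeps the points $y^a$ and changes the times $t^a$ slightly. By Lemma~\ref{lem:open}, the events remain fold events. Conjugate points are isolated, so we may assume that no crossing of $(x_0,\omega_0)$ is conjugate. We may then assume that $U_a$ has exactly the form (P2), with phase $\rho_a$ and amplitude $\mathfrak a_a$, by absorbing the smooth remainders in $U_0$. Let $\eta,\delta,b,f$ be as in Sec.~\ref{sec:beam}, and put $Z_a=\{y\in\Sigma:|y-y^a|\le\delta/\eta\}$.

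\emph{Step 1: the beam produces short pulses.} For $y\in Z_a$, define $\Psi_{a,y}$ by
\[
U_ab(y)=\delta^{-1}\Psi_{a,y}^{h,\rho_a(x_0,y)}.
\]
Substituting $x(w)=x_0+h(w'/\delta,w_3)$ in (P2), we find
\[
\widehat{\Psi_{a,y}}(\sigma)=2\pi h\int e^{-i\sigma\Theta(w)}\,\mathfrak a_a(x(w),y,\sigma/h)F^0(w)\dd w,\qquad\Theta(w)=\frac{\rho_a(x(w),y)-\rho_a(x_0,y)}h .
\]
The vector $\nabla_x\rho_a(x_0,y^a)$ is parallel to $\omega_0$, and $h\le\delta^2$. Hence, on $\supp F^0$, the function $\Theta$ and its derivatives are $O_\eta(1)$, and $|\partial_3\Theta|\gtrsim1$. Two integrations by parts in $w_3$ give $|\widehat{\Psi_{a,y}}(\sigma)|\lesssim_\eta(1+|\sigma|)^{-1}$. Differentiating under the integral gives $|\partial_\sigma\widehat{\Psi_{a,y}}(\sigma)|\lesssim_\eta1+|\sigma|$.

By the Arzel\`a--Ascoli theorem, the functions $\operatorname{Re}\Psi_{a,y}$ therefore lie in a precompact set $\cP\subset L^2(\bR)$, which depends on $\eta$ but not on $\delta$ or $h$. Moreover, $Uf$ is real, so \eqref{eq:spot} gives
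\begin{equation}\label{eq:pulses}
\Big\|Uf-\sum_a\one_{Z_a}\operatorname{Re}U_ab\Big\|_{L^2(X)}\lesssim\eta .
\end{equation}

\emph{Step 2: imitating the beam at one point.} Apply Lemma~\ref{lem:synth} at each $(y^a,t^a)$, with this $\cP$ and $\eta'=\eta^2$. For small $\delta$, the events $(y,\rho_a(x_0,y))$ with $y\in Z_a$ lie in the corresponding neighbourhood $V$. Let $v_{a,y}$ be the function that the lemma associates with this event and with $\operatorname{Re}\Psi_{a,y}$. Put
\[
v_y=\delta^{-1}\sum_a\one_{Z_a}(y)\,v_{a,y}\in\cM .
\]
Since $|Z_a|\lesssim\delta^2/\eta^2$, \eqref{eq:pulses} implies
\begin{equation}\label{eq:diag}
\int_\Sigma\|Uf(y)-Uv_y(y)\|^2\dd y\lesssim\eta^2+\delta^{-2}\eta^4\sum_a|Z_a|\lesssim\eta^2 .
\end{equation}

\emph{Step 3: imitating it at all sampled detectors.} Draw $y_k$ uniformly in $E_{i_k}$, independently. Then $y_1,\dots,y_m$ are independent and uniform on $\Sigma$. Let $v=\sum_kv_{y_k}$. By Lemma~\ref{lem:synth} and \eqref{eq:scales},
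\begin{equation}\label{eq:small}
\sum_k\|\Phi v_{y_k}\|_{\ell^1}\lesssim_\eta m\sqrt s\,h^{1/6}\lesssim h^{1/60},\qquad\bE|\supp\Phi v|\lesssim_\eta m\delta^2\lesssim_\eta m/s .
\end{equation}
The function $v-v_{y_k}$ is independent of $y_k$, and $U$ is bounded on $L^2$. Hence
\[
\bE\|U(v-v_{y_k})(y_k)\|^2=\bE\|U(v-v_{y_k})\|_{L^2(X)}^2\lesssim_\eta h^{1/30}.
\]
Finally, $\|f-v\|_{H^{3/2}}\lesssim_\eta h^{-3/2}$ by \eqref{eq:LP}. By \eqref{eq:holder} and \eqref{eq:scales}, the average $A_{i_k}(f-v)$ thus differs from $U(f-v)(y_k)$ by $O_\eta(h^{1/2})$.

Combining these bounds with \eqref{eq:diag}, we obtain $\bE\|f-v\|_m^2\lesssim\eta^2$ for small $h$. Take $\eta$ small in terms of $\varepsilon$. Markov's inequality and \eqref{eq:small} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $c_\varepsilon=1/C_\varepsilon$. Then $m\le s^2\le2^{j_0/40}$, and the function $v$ of Proposition~\ref{prop:ghost} is $s$-sparse. So $f-v$ is $2s$-sparse, with $\|f-v\|\ge1/2$ and $\|f-v\|_m\le\varepsilon$.

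(b) Take $s=s_\varepsilon$. The function $v$ is feasible for \eqref{eq:l1}, so $\|\widehat u\|\le\|\Phi\widehat u\|_{\ell^1}\le\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}
We place two weak lenses symmetrically about the origin. By the density of Morse functions, there is $\Xi\in C^\infty(\bR^2)$ which equals $|w|^2$ for $|w|\ge1$ and $w_1^3+w_2^2$ near $0$, and whose other critical points are nondegenerate. Take $\chi\in C_c^\infty(-1,1)$ with integral one. For large $R$, put
\[
\Lambda(x)=(\Xi(x')-|x'|^2)\chi(x_3),\qquad\frac1{c(x)}=1+\frac{\Lambda(x-Re_3)+\Lambda(-x-Re_3)}R,\qquad\Omega_1=B_{2R}.
\]
In Euclidean arclength, geodesics solve $(c^{-1}\dot x)^{\cdot}=\nabla c^{-1}$. They are straight outside the balls $B_2(\pm Re_3)$, and a passage through one of these balls changes their direction by $O(1/R)$. A ray going from one ball to the other therefore cannot return. So the medium is non-trapping, and Assumption~\ref{ass} holds for large $T$.

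Consider the ray from $0$ aimed at $(w,R)$, where $|w|\le3$. It crosses the upper lens at transverse position $w+O(1/R)$. There its slope changes from $w/R$ to $(\nabla\Xi(w)-w)/R+O(R^{-2})$. It then travels a distance $R+O(1)$, and meets $\partial\Omega_1$ at transverse position
\[
\nabla\Xi(w)+O(1/R).
\]
By smooth dependence for ordinary differential equations, the remainder is $O(1/R)$ in every $C^k$ norm. The mirror images of these rays end near $-2Re_3$. All other rays from $0$, as well as those with $2\le|w|\le3$, miss the lenses and are non-conjugate.

Near $0$ we have $\nabla\Xi(w)=(3w_1^2,2w_2)$. This map has a fold at $0$ and embeds its critical curve. The other zeros of $\nabla\Xi$ are regular points. By the implicit function theorem and compactness, for large $R$ there is a simple fold $(0,\omega_0,1)$ with $\omega_0$ close to $e_3$. Since $c$ is even, $(0,-\omega_0,1)$ is also a simple fold. For $L=1$, this proves (F) and the last assertion.

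For $L>1$, add spheres of radii slightly larger than $2R$. The new events of $(0,\pm\omega_0)$ are close to the old ones, so they are fold events by Lemma~\ref{lem:open}. The same lemma shows that (F) persists under perturbations of $c$. Assumption~\ref{ass} persists by continuity of the geodesic flow. \qed

\begin{thebibliography}{99}

\bibitem{acs} G.~S. Alberti, P. Campodonico, and M. Santacesaria. Compressed sensing photoacoustic tomography reduces to compressed sensing for undersampled Fourier measurements. \emph{SIAM J. Imaging Sci.}, 14:1039--1077, 2021.

\bibitem{split1} G.~S. Alberti, A. Felisi, M. Santacesaria, and S.~I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. \emph{J. Eur. Math. Soc.}, to appear.

\bibitem{split2} G.~S. Alberti, A. Felisi, M. Santacesaria, and S.~I. Trapasso. Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI. arXiv:2501.01929, 2025.

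\bibitem{as} G.~S. Alberti and M. Santacesaria. Infinite dimensional compressed sensing from anisotropic measurements and applications to inverse problems in PDE. \emph{Appl. Comput. Harmon. Anal.}, 50:105--146, 2021.

\bibitem{agv} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Vol.~I}. Birkh\"auser, 1985.

\bibitem{arridge} S. Arridge, P. Beard, M. Betcke, B. Cox, N. Huynh, F. Lucka, O. Ogunlade, and E. Zhang. Accelerated high-resolution photoacoustic tomography via compressed sensing. \emph{Phys. Med. Biol.}, 61:8908, 2016.

\bibitem{iht} T. Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27:265--274, 2009.

\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

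\bibitem{bdwz} N. Burq, S. Dyatlov, R. Ward, and M. Zworski. Weighted eigenfunction estimates with applications to compressed sensing. \emph{SIAM J. Math. Anal.}, 44:3481--3501, 2012.

\bibitem{duistermaat} J.~J. Duistermaat. Oscillatory integrals, Lagrange immersions and unfolding of singularities. \emph{Comm. Pure Appl. Math.}, 27:207--281, 1974.

\bibitem{felisi} A. Felisi. Recovery guarantees for compressed sensing photoacoustic tomography. arXiv:2502.08846, 2025.

\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem{gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.

\bibitem{haltmeier} M. Haltmeier, T. Berer, S. Moon, and P. Burgholzer. Compressed sensing and sparsity in photoacoustic tomography. \emph{J. Opt.}, 18, 2016.

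\bibitem{haviv} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc. SODA}, 2016.

\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators IV}. Springer, 1985.

\bibitem{indyk} P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. In \emph{Proc. FOCS}, 2014.

\bibitem{kueng} R. Kueng and D. Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.}, 441:110--123, 2014.

\bibitem{lecue} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 19:881--904, 2017.

\bibitem{liu} L. Liu, T. Li, and C. Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

\bibitem{lugosi} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49:393--410, 2021.

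\bibitem{meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{su} P. Stefanov and G. Uhlmann. Thermoacoustic tomography with variable sound speed. \emph{Inverse Problems}, 25:075011, 2009.

\bibitem{stein} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

\end{thebibliography}

\appendix

\section{Waves at a fold}\label{app}

The amplification by $h^{-1/6}$ at a fold is classical; see \cite{duistermaat}. We need a version that controls the arrival time and the shape of the pulse.

Let $(x_*,\omega_*,l)$ be a simple fold with $x_*\in B_1$ and event $(y_*,t_*)$. Let $\rho(x,y,\theta)$ be as in (P3).

\begin{proof}[Proof of Lemma~\ref{lem:open}]
The projection of $\{\rho_\theta=0\}$ to the variables $(x,y)$ corresponds to the map $(x,\omega)\mapsto(x,Y_l(x,\omega))$. Its Jacobian determinant is a nonvanishing multiple of $\rho_{\theta\theta}$. Where this vanishes, the kernel is spanned by $\partial_\theta$. The fold condition therefore reads
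\[
\rho_\theta=\rho_{\theta\theta}=0,\qquad\rho_{\theta\theta\theta}\ne0 .
\]
At the fold, $\partial_\theta$ is tangent to $\{\rho_\theta=0\}$. It fixes $x$, so it moves $\omega$. Differentiating $\nabla_x\rho=-\omega/c(x)$ along it shows that $\nabla_x\rho_\theta$ is nonzero and orthogonal to $\nabla_x\rho$. Thus $(x,\theta)\mapsto(\rho,\rho_\theta,\rho_{\theta\theta})$ has rank three. The implicit function theorem gives smooth functions $z(y,t)\in B_1$ and $\theta(y,t)$, defined near $(y_*,t_*)$ and passing through the given fold, such that
\begin{equation}\label{eq:fold}
\rho=t,\qquad\rho_\theta=\rho_{\theta\theta}=0\qquad\text{at }(z(y,t),y,\theta(y,t)).
\end{equation}

In terms of crossings, the conjugate ones near the fold form a regular zero set of the Jacobian determinant and are all folds. On this hypersurface, $(Y_l,t_l)$ is a submersion by \eqref{eq:fold}. The map $(x,Y_l)$ is a local embedding there, because its kernel is transversal to the hypersurface. These properties persist under small perturbations of $c$ and $\Omega_l$. Hence each nearby event is the event of a nearby fold, and no second nearby conjugate crossing has the same endpoints. No distant conjugate crossing has these endpoints either, by compactness of $S^2$ and simplicity of the original fold.
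\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:synth}]
Write $U=U'+U''$, where $U'$ has the form (P3) and $U''$ is carried away from the fold. Take the amplitude of $U'$ supported in a box on which $|\rho_{\theta\theta\theta}|$ and $|\nabla_x\rho|$ are bounded below. Let $(y,t)$ be close to $(y_*,t_*)$, put $z=z(y,t)$, and let $\xi$ be the value of $\nabla_x\rho$ at the point in \eqref{eq:fold}.

\emph{Step 1: the limiting pulse.} We claim that there are continuous nonvanishing functions $\kappa_\pm(y,t)$ such that the operator $S=S_{y,t}$ defined by
\[
\widehat{SF}(\sigma)=\kappa_{\operatorname{sgn}\sigma}\,|\sigma|^{7/6}\,\widehat F(\sigma\xi)
\]
satisfies
\begin{equation}\label{eq:limit}
\big\|h^{1/6}UF_{h,z}(y)-(SF)^{h,t}\big\|_{L^2(0,T)}\to0\qquad\text{as }h\to0.
\end{equation}
The convergence is uniform in $(y,t)$, and in $F$ in bounded subsets of $C_c^2(B_R)$ for each fixed $R$.

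Since the fold is simple, $U''$ becomes carried by non-conjugate crossings when its kernel is cut off to $(x,y)$ near $(x_*,y_*)$. By Lemma~\ref{lem:coh}, it contributes $O(h^{1/6})$ to \eqref{eq:limit}. For $U'$, we have $h^{1/6}U'F_{h,z}(y)=\Psi_h^{h,t}$, where
\[
\widehat{\Psi_h}(\sigma)=2\pi h^{-1/3}e^{i\sigma t/h}I(\sigma/h),\qquad I(\tau)=\iint e^{-i\tau\rho}\,a\,F_{h,z}\dd\theta\dd x .
\]
If $h|\tau|\ge1$, we first integrate by parts twice in $x$. In all cases we then apply van der Corput's lemma \cite[Ch.~VIII, \S1]{stein} in $\theta$, which gains $(1+|\tau|)^{-1/3}$. The result is
\[
|I(\tau)|\lesssim h^{3/2}(1+|\tau|)^{7/6}(1+h|\tau|)^{-2}.
\]
Hence $|\widehat{\Psi_h}(\sigma)|\lesssim(1+|\sigma|)^{-5/6}$, and the same bound holds for $\widehat{SF}$. This bound is square integrable. It therefore suffices to prove uniform convergence for $\sigma$ in compact subsets of $\bR\setminus\{0\}$.

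For such $\sigma$, the substitution $x=z+hw$ gives
\[
I(\sigma/h)=|\sigma|^{3/2}\int e^{-i\sigma\rho(z,y,\theta)/h}\,a_h(\theta)\dd\theta .
\]
The functions $a_h$ are bounded in every $C^k$ norm, and
\[
a_h(\theta)=a_{\operatorname{sgn}\sigma}(z,y,\theta)\,\widehat F\big(\sigma\nabla_x\rho(z,y,\theta)\big)+O(h).
\]
By \eqref{eq:fold}, there is a smooth change of variable $\theta\mapsto\vartheta$ with $\rho(z,y,\theta)=t+\vartheta^3$. For smooth compactly supported $\varphi$,
\[
\int e^{-i\tau\vartheta^3}\varphi(\vartheta)\dd\vartheta=\sqrt3\,\Gamma(4/3)\,|\tau|^{-1/3}\varphi(0)+O(|\tau|^{-2/3});
\]
see again \cite[Ch.~VIII, \S1]{stein}. Since $a_\pm\ne0$ at the fold, this proves \eqref{eq:limit}.

\emph{Step 2: prescribing the pulse.} By the Fourier slice theorem, as $F$ ranges over $C_c^\infty(\bR^3)$, the function $\sigma\mapsto\widehat F(\sigma\xi)$ ranges over all Fourier transforms of functions in $C_c^\infty(\bR)$. So $S(C_c^\infty)$ is dense in $L^2(\bR)$. Choose a finite list of functions $F$ whose images under $S_{y_*,t_*}$ form an $\eta'/4$-net for $\cP$. Choose $V$ so small that their images under $S_{y,t}$ form an $\eta'/2$-net for all $(y,t)\in V$. Given $(y,t,\Psi)$, take the first $F$ in the list with $\|SF-\Psi\|\le\eta'/2$.

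\emph{Step 3: passing to wavelets.} For an integer $i\ge1$, decompose $F=\tilde F+F^\sharp+F^\flat$ by
\[
\tilde F_{h,z}=(\Pi_{j+i}-\Pi_{j-i})F_{h,z},\qquad F^\sharp_{h,z}=(I-\Pi_{j+i})F_{h,z},\qquad F^\flat_{h,z}=\Pi_{j-i}F_{h,z}.
\]
The following bounds are uniform in $j$ and $z$, because these parameters only translate the rescaled wavelet grid.

The function $F^\sharp$ is supported in a ball independent of $i$, and $\|F^\sharp\|_{H^{7/6}}\lesssim2^{-i/3}\|F\|_{H^{3/2}}$ by \eqref{eq:LP}. On functions supported in a fixed ball, $S$ is bounded from $H^{7/6}$ to $L^2$, by the Cauchy--Schwarz inequality in the variables orthogonal to $\xi$. Thus $\|SF^\sharp\|\lesssim2^{-i/3}$.

Let $\psi$ be the scaling function on $\bR^3$. The function $F^\flat$ is a sum of $O(1)$ translates of $2^{-3i}\psi(2^{-i}\cdot)$, with coefficients $O(1)$. Since $\psi\in C_c^2$,
\[
\|SF^\flat\|\lesssim\big\||\sigma|^{7/6}\widehat\psi(2^i\sigma\xi)\big\|\lesssim2^{-5i/3}.
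\]

Fix $i$ so that $\|S(F-\tilde F)\|\le\eta'/4$. Then $\tilde F_{h,z}$ is a combination of $O_i(1)$ dictionary elements of scale at most $j+i$. Also, $\tilde F$ stays in a bounded subset of $C_c^2(B_R)$ for some $R=R(i)$. By \eqref{eq:limit}, for large $j$ the function $v=h^{1/6}\operatorname{Re}\tilde F_{h,z}$ has all the required properties.
\end{proof}

\end{document}
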